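# The Optimal Generalized Natarajan Lower Bound for Forgiving 0-1 Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Trauger, Trauger and Tewari (2025) characterize proper learnability under forgiving 0-1 losses by the Generalized Natarajan dimension $d$, and state an agnostic sample complexity lower bound of $\Omega(d/\epsilon^2)$. We show that this bound fails for a loss with five outputs and six labels, and we find its replacement for every loss in their setting. Each loss has an integer *tie depth* $\rho$. Once $d$ exceeds a polynomial in $1/\epsilon$, the least sample complexity of a class of dimension $d$ is $d/\epsilon^{1+2^{-\rho}}$, up to a factor $O(\log^2(1/\epsilon))$. Each of the exponents $2,\frac32,\frac54,\frac98,\dots$ occurs. At depth one we also treat fixed $d$ and $\epsilon\to0$: the answer throughout is $d/\epsilon^{3/2}+\sqrt d/\epsilon^2$, up to logarithmic factors.

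## 1 Introduction

In binary classification, a class that shatters $d$ points needs $\Omega(d/\epsilon^2)$ examples to be learned agnostically. One puts a slightly biased coin at each shattered point, and the other hypotheses in the class play no role in the argument.

A forgiving loss lets one output be correct for several labels, and then the other hypotheses matter. Whenever the outputs $a$ and $b$ are hard to tell apart, a third output may beat both. A proper learner can use that output only if the class contains it in many places. But then the class shatters further sets, which creates new hard decisions. We solve this trade-off, which answers the question of Trauger et al. (2025) about the tightness of their bounds for each fixed loss.

Our contributions are:

1. We define the tie depth $\rho$ of a loss and prove that every class of Generalized Natarajan dimension $d$ needs $\tilde\Omega(d/\epsilon^{1+2^{-\rho}})$ examples.
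2. For every loss, we construct classes on which empirical risk minimization (ERM) matches this bound. We also show that every depth occurs.
3. We show that the $\Omega(d/\epsilon^2)$ bound holds exactly when $\rho=0$. Otherwise the coefficient of $1/\epsilon^2$ can fall to $\tilde O(\sqrt d)$, and this is optimal when $\rho=1$.

Sections 2 and 3 fix notation and assumptions. Section 4 states the results, Section 5 computes depths, and Section 6 lists what remains open. The full proofs are in the appendices.

### 1.1 Related Works

For the ordinary multiclass 0-1 loss, the Natarajan dimension gives a lower bound of order $d/\epsilon^2$ (Natarajan, 1989; Shalev-Shwartz and Ben-David, 2014). Cohen et al. (2025) show that it governs the $1/\epsilon^2$ term even with infinitely many labels, and Pabbaraju (2026) settles the lower-order term up to logarithms. That loss has depth zero.

The closest work is Trauger et al. (2025), whose Corollary 3 states the same lower bound for forgiving losses. Their Appendix B.2 applies the binary lower bound to the loss class. However, the reduction only produces distributions whose binary label is always $0$, while the binary lower bound needs noisy labels. Our results do not conflict with their characterization of learnability or with their upper bound.

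Bousquet and Zhivotovskiy (2019) obtain fast rates by abstaining at a cost below $1/2$, and our smallest example encodes this mechanism in a 0-1 matrix. Their learner competes only with hypotheses that never abstain, whereas a proper learner must compete with everything it may output. Daniely and Shalev-Shwartz (2014) show that enlarging a class can help proper learning when the number of labels grows. Our losses are fixed. Huang et al. (2017) obtain fast rates from curved decision sets, and our random codes play a similar role.

Our lower bounds use the $J$-cube dimensions of Bressan et al. (2025). Lemma 6 adapts the disambiguation argument of Alon et al. (2022), and we claim no novelty for it. Appendix C uses the multiplicative weights of Littlestone and Warmuth (1994). Classifying a loss matrix by which actions can be optimal together is familiar from partial monitoring (Bartók et al., 2014).

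## 2 Background and Notation

Let $\mathcal X,\mathcal Z,\mathcal Y$ be the input, output and label spaces. Let $\mathcal H\subseteq\mathcal Z^{\mathcal X}$ and $\ell:\mathcal Z\times\mathcal Y\to\{0,1\}$. An output $z$ *accepts* the labels in $\sigma(z)=\{y:\ell(z,y)=0\}$.

Under a distribution $P$, the risk of $h$ is $L(h)=\mathbb E_P\,\ell(h(x),y)$, and its excess risk is $L(h)-\inf_{\mathcal H}L$. As in Trauger et al. (2025), learners are **proper**: they return a member of $\mathcal H$. They may be randomized.

**Definition 1 (Sample complexity).** $m_{\mathcal H}(\epsilon)$ is the least sample size at which some learner has expected excess risk at most $\epsilon$ for every $P$. For $m_{\mathcal H}(\epsilon,\delta)$, the excess risk must instead be at most $\epsilon$ with probability $1-\delta$.

We prove upper bounds for both quantities and lower bounds for the first. The latter transfer by repetition and validation, which give
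$$m_{\mathcal H}(3\epsilon)=O\big(\ln(1/\epsilon)\,(m_{\mathcal H}(\epsilon,1/4)+\epsilon^{-2})\big).$$

**Definition 2 (Dimensions).** $GNdim(\mathcal H,\ell)$ is the largest size of a set $S$ on which $\sigma\circ\mathcal H$ contains a product of two-element sets. For $U\subseteq\mathcal Z$, the class *$U$-shatters* $S$ if $\mathcal H|_S\supseteq U^S$. The largest size of such a set is $d_U(\mathcal H)$.

For a distribution $p$ on $\mathcal Y$, write
$$\ell_p(z)=\mathbb E_{y\sim p}\,\ell(z,y),\qquad v_p(a,b)=\mathbb P_{y\sim p}\big(\ell(a,y)\ne\ell(b,y)\big).$$

We use the following Chernoff bounds. If $X$ is a sum of independent indicators, $\mathbb EX=\mu$ and $r\ge0$, then
$$\mathbb P(X\ge2\mu+r)\le e^{-r},\qquad \mathbb P(X\le\mu/2-r)\le e^{-r},\qquad \mathbb P(X=0)\le e^{-\mu}.\tag{1}$$

## 3 Setup

We adopt the assumptions of Trauger et al. (2025). After merging equivalent outputs and equivalent labels, and discarding the trivial case of one output, they read:

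- $k=|\mathcal Z|\ge2$ and $q=|\mathcal Y|$ are finite.
- $\sigma(z)\not\subseteq\sigma(z')$ whenever $z\ne z'$.

Now $GNdim$ is the Natarajan dimension. By pigeonhole, some pair $U$ has $d_U\ge GNdim/k^2$.

Let $p_z$ be uniform on $\sigma(z)$. To *pin* an input to $z$ is to draw its label from $p_z$. The output $z$ then has loss $0$, and every other output has expected loss at least $1/q$.

The best lower bound that can be stated in terms of the dimension is
$$M_\ell(d,\epsilon)=\min\{m_{\mathcal H}(\epsilon):GNdim(\mathcal H,\ell)=d\}.$$
Throughout, $c,C,\epsilon_0,d_0$ are positive constants that depend only on $\ell$ and may change between occurrences.

## 4 The Tie Depth

**Definition 3 (Tie depth).** Let $U\subseteq\mathcal Z$ with $|U|\ge2$. A distribution $p$ on $\mathcal Y$ is a *tie* for $U$ if two outputs $a,b\in U$ both minimize $\ell_p$ over $U$ and $v_p(a,b)>0$. An output $z$ is a *breaker* of this tie if $\ell_p(z)<\ell_p(a)$. Set
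$$\rho(U)=\min_{p\text{ a tie for }U}\ \ \max_{z\text{ a breaker of }p}\big(1+\rho(U\cup\{z\})\big),$$
where an empty maximum is $0$. The tie depth of the loss is $\rho(\ell)=\max_{|U|=2}\rho(U)$.

Thus an adversary proposes ties, and the learner breaks each one by admitting another output. The depth counts how long the learner can continue.

The recursion ends because breakers lie outside $U$. To see that ties exist, take distinct $a,b\in U$ and move along the segment from $p_a$ to $p_b$. At first $a$ is the unique minimizer over $U$. Some $a'\in U$ joins it strictly before the endpoint, and there the distribution still charges $\sigma(a)\setminus\sigma(a')$.

For each $U$, we fix once and for all a tie that attains the minimum in Definition 3.

$$\begin{array}{c|cccccc}
&1&2&3&4&5&6\\\hline
a&0&0&0&1&1&1\\
b&1&1&1&0&0&0\\
c_1&1&0&0&1&0&0\\
c_2&0&1&0&0&1&0\\
c_3&0&0&1&0&0&1
\end{array}$$

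*Figure 1: A loss of depth one (see Section 5.2). When $a$ and $b$ tie, both have expected loss $1/2$, while some $c_j$ has expected loss at most $1/3$.*

### 4.1 Characterizing the Optimal Lower Bound

**Theorem 1.** Let $\rho=\rho(\ell)$. For $\epsilon\le\epsilon_0$ and $d\ge\epsilon^{-(2\rho+1)}$,
$$\frac{c}{\ln^2(1/\epsilon)}\cdot\frac{d}{\epsilon^{1+2^{-\rho}}}\ \le\ M_\ell(d,\epsilon)\ \le\ C\,\frac{d}{\epsilon^{1+2^{-\rho}}}.$$

Lemma 1 gives the first inequality and Lemma 2 gives the second.

**Lemma 1.** Let $\epsilon\le\epsilon_0$ and $|U|\ge2$. Every class satisfies
$$m_{\mathcal H}(\epsilon)\ge\frac{c\,d_U(\mathcal H)}{\epsilon^{1+2^{-\rho(U)}}\ln^2(1/\epsilon)}.$$
If $\rho(U)=0$, this holds without the logarithmic factor.

*Proof sketch.* Put a tie on a $U$-shattered set of size $D$. If some breaker $z$ has $d_{U\cup\{z\}}>\gamma D$, use induction. Otherwise we pin half of the points at random, after which a whole cube of hypotheses is within $\tilde O(\gamma)$ of optimal. A random walk through nearby distributions shows that such a cube costs $\tilde\Omega(D/(\gamma\epsilon))$ examples. The two cases balance at $\gamma=\epsilon^{2^{-\rho(U)}}$. Appendix A has the full proof.

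**Lemma 2.** Let $\rho=\rho(\ell)$, $\epsilon\le1/9$ and $d\ge\epsilon^{-(2\rho+1)}$. There is a class with $GNdim=d$ on which every ERM has expected excess risk at most $\epsilon$ given $Cd/\epsilon^{1+2^{-\rho}}$ examples. With $C\ln(1/\delta)/\epsilon^2$ further examples, its excess risk is at most $\epsilon$ with probability $1-\delta$.

*Proof sketch.* Start from the cube $U^d$, split the inputs into blocks, and choose increasingly sparse random codes inside the cube. A word of the $j$th code may have $j$ blocks overwritten using breakers. If many words of one code were nearly optimal, then a word of a sparser code would be just as good, and its extra overwritten blocks would beat the optimum. Hence ERM has few serious candidates. The overwritten blocks come from classes built recursively in the same way. Appendix B has the full proof.

The bare cube $\{a,b\}^d$ needs $\Omega(d/\epsilon^2)$ examples under every loss, by Case 1 of Appendix A.3. So for fixed $\ell$, the $O(d/\epsilon^2)$ upper bound of Trauger et al. (2025) is attained. The savings in Lemma 2 come from *adding* hypotheses to this cube.

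### 4.2 Fixed Classes and Small Error

The class in Lemma 2 depends on $\epsilon$. The $d/\epsilon^2$ bound also fails for a fixed class as $\epsilon\to0$. The next two lemmas are proved in Appendices B and C.

**Lemma 3.** Suppose $\rho(\ell)\ge1$. For all integers $1\le t\le d$, there is a class with $GNdim=d$ such that, for all $\epsilon\in(0,1)$,
$$m_{\mathcal H}(\epsilon)\le C\left(\frac{d^2}{t\epsilon}+\frac{d/t+t\ln(ed/t)}{\epsilon^2}\right).$$
The same bound plus $C\ln(1/\delta)/\epsilon^2$ holds for $m_{\mathcal H}(\epsilon,\delta)$. Every ERM achieves both bounds.

**Lemma 4.** Suppose $\rho(\ell)\le1$, $d\ge d_0$ and $\epsilon\le1/d$. Then $M_\ell(d,\epsilon)\ge c\sqrt d/(\epsilon^2\ln^3d)$.

**Theorem 2.** Suppose $\rho(\ell)=1$, $d\ge d_0$ and $\epsilon\le\epsilon_0$. With $\mathcal L=\ln\min\{d,1/\epsilon\}$,
$$\frac c{\mathcal L^3}\left(\frac d{\epsilon^{3/2}}+\frac{\sqrt d}{\epsilon^2}\right)\le M_\ell(d,\epsilon)\le C\mathcal L\left(\frac d{\epsilon^{3/2}}+\frac{\sqrt d}{\epsilon^2}\right).$$

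*Proof.* If $\epsilon>1/d$, the first term dominates. Use Lemma 1, and Lemma 3 with $t=\lceil d\sqrt\epsilon\rceil$. If $\epsilon\le1/d$, the second term dominates. Use Lemma 4, and Lemma 3 with $t=\lceil\sqrt d\rceil$. ∎

**Corollary 1.** A bound $m_{\mathcal H}(\epsilon)\ge c\,GNdim(\mathcal H,\ell)/\epsilon^2$ holds for all classes and all small $\epsilon$ if and only if $\rho(\ell)=0$. If $\rho(\ell)\ge1$, then for every $d\ge2$ a single class of dimension $d$ satisfies
$$m_{\mathcal H}(\epsilon,\delta)\le C\,\frac{\sqrt d\ln d+\ln(1/\delta)}{\epsilon^2}\qquad\text{for all }\epsilon\le1/d,\ \delta\in(0,1).$$

*Proof.* Use Lemma 1 when $\rho(\ell)=0$, and Lemma 3 with $t=\lceil\sqrt d\rceil$ otherwise. ∎

## 5 Applications of the Characterization

### 5.1 Set Learning and List Learning

Suppose each output has a label that no other output accepts. The uniform distribution on two such labels is a tie with no breaker, so $\rho(\ell)=0$. This covers the ordinary 0-1 loss, classification up to an equivalence such as graph isomorphism, and set learning in which all singletons are labels. In these cases Lemma 1 gives a valid proof of the $\Omega(d/\epsilon^2)$ bound.

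In list learning, an output is a list and accepts the labels on it. If the outputs are all lists of one size, then the uniform distribution on $a\cup b$ is a tie for $\{a,b\}$ with no breaker. The depth is again zero. Figure 1 shows that other families of lists can have positive depth.

### 5.2 Losses of Every Depth

**Proposition 1.** Every nonnegative integer is the tie depth of a loss satisfying the assumptions of Section 3.

*Proof.* The binary 0-1 loss has depth zero. Given $\ell$, we build a loss $\ell'$ of depth $\rho(\ell)+1$.

A new label is a pair $(y,\omega)$, where $\omega$ assigns a value $\omega_U\in\{1,2,3\}$ to every pair $U\subseteq\mathcal Z$. Old outputs ignore $\omega$. For each pair $U=\{a,b\}$ and each $j\in\{1,2,3\}$, add an output $c_{U,j}$. It rejects $(y,\omega)$ exactly when $\omega_U=j$ and $y\notin\sigma(a)\cap\sigma(b)$. Applied to the binary 0-1 loss, this gives Figure 1.

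We claim that if $c,z,z'$ are distinct and $c$ is new, then some label is accepted by $c$ and $z$ and rejected by $z'$. Choose $\omega$ so that the condition $\omega_U=j$ fails for each new output among $c,z$, and holds for $z'$ if $z'$ is new. Three values suffice for this. It remains to choose $y$.

- If $z$ is new, take any $y$ rejected by $z'$ (if $z'$ is old) or by a member of its pair (if $z'$ is new).
- If $z$ is old, take such a $y$ inside $\sigma(z)$. One exists because $\sigma(z)$ is contained in no other old acceptance set.

This proves the claim. As there are at least three new outputs, the claim implies that $\ell'$ satisfies the assumptions of Section 3.

Next let $c$ be new and $z\ne c$. Put mass $1-2\eta$ uniformly on the labels that both accept. Put mass $\eta$ on a label accepted by $c$ but not $z$, and mass $\eta$ on a label accepted by $z$ but not $c$. For small $\eta$, the claim shows that this tie has no breaker. So every set of at least two outputs that includes a new one has depth zero.

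Finally, let $U$ consist of old outputs. Its ties under $\ell'$ are the distributions whose $y$-marginal $p$ is a tie under $\ell$, and the old breakers are unchanged. Every such tie also has a new breaker. Indeed, if $a,b$ are the tied outputs, then $\ell_p(a)>0$, and the three outputs $c_{\{a,b\},j}$ have average loss at most $\frac23\ell_p(a)$. Downward induction on $|U|$ gives
$$\rho'(U)=\min_p\max\Big(\{1\}\cup\{2+\rho(U\cup\{z\}):z\text{ an old breaker of }p\}\Big)=1+\rho(U).\qquad∎$$

In particular, for no $\alpha>0$ is $\Omega(d/\epsilon^{1+\alpha})$ a valid lower bound for all forgiving losses, even with constants depending on the loss.

## 6 Conclusion and Future Work

The Generalized Natarajan dimension decides whether a class is learnable, and the tie depth decides how cheaply a class of that dimension can be learned. The possible exponents of $1/\epsilon$ in the optimal lower bound linear in $d$ are exactly $1+2^{-\rho}$ for $\rho=0,1,2,\dots$.

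We have not determined the logarithmic factors or how the constants depend on the loss. For $\rho\ge2$, we also leave open the smallest coefficient of $1/\epsilon^2$ when $d$ is fixed and $\epsilon\to0$.

## Appendix A. Proof of the Lower Bound

A proper learner for $\mathcal H$ gives one for $\mathcal H|_S$, so we may work on finite domains.

### A.1 A Nearly Optimal Cube Is Hard to Learn

**Lemma 5.** Let $\ell_p(a)=\ell_p(b)$ and $v=v_p(a,b)>0$. Suppose that under $P_0$, every input in a set $A$ has mass $\mu$ and label distribution $p$, and put $w=\mu|A|$. Suppose every pattern in $\{a,b\}^A$ extends to a hypothesis whose excess risk under $P_0$ is at most $\tau$. If $\epsilon\le1/2$ and
$$\epsilon\le\tau\le\frac{wv}{100\sqrt{\ln(1/\epsilon)}},$$
then $m_{\mathcal H}(\epsilon)\ge2^{-20}v^4w|A|/(\tau\epsilon)$.

*Proof.* Let $\phi(y)=\ell(b,y)-\ell(a,y)$. Under $p$, it equals each of $\pm1$ with probability $v/2$. For $\theta\in[-1,1]^A$, obtain $P_\theta$ from $P_0$ by using the label distribution $p(y)(1+\theta_x\phi(y))$ at each $x\in A$. Its risk is
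$$L_\theta(h)=L_0(h)+\mu\sum_{x\in A}\theta_x\,\mathbb E_p[\phi(y)\ell(h(x),y)].$$
Use this formula for all $\theta\in\mathbb R^A$, and let $\Phi(\theta)=\min_{\mathcal H}L_0-\min_{\mathcal H}L_\theta$. Then $\Phi$ is $\mu$-Lipschitz for $\|\cdot\|_1$. The expectation above is $-v/2$ when $h(x)=a$ and $v/2$ when $h(x)=b$, so
$$\tfrac12\mu v\|\theta\|_1-\tau\le\Phi(\theta)\le\mu\|\theta\|_1.\tag{2}$$

Set
$$n=m_{\mathcal H}(\epsilon),\qquad J=\lfloor\tau/\epsilon\rfloor,\qquad s=\frac{32\tau}{wv},\qquad\eta=\frac s{\sqrt J}.$$
The hypotheses give $s^2\le1/(8\ln(1/\epsilon))\le1/4$.

Draw $\xi$ uniformly from $\{\pm1\}^A$, draw a sample $T\sim P_{2\eta\xi}^n$, and let $\zeta=\mathbb E[\xi\mid T]$. By Pinsker's inequality, independence of the $\xi_x$, and $\mathrm{KL}\le\chi^2$,
$$\tfrac12\sum_x\mathbb E\zeta_x^2\le\sum_xI(\xi_x;T)\le I(\xi;T)\le n\,\mathbb E\,\mathrm{KL}(P_{2\eta\xi}\|P_0)\le4n\eta^2w.\tag{3}$$

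*One step.* Fix $\theta\in[-\frac12,\frac12]^A$. Since $P_{\theta+\eta\xi}=\frac12P_{2\theta}+\frac12P_{2\eta\xi}$, we can simulate $n$ examples from it using $T$ and independent randomness. The learner's output $\hat h$ on this sample is independent of $\xi$ given $T$. As the risk is affine in the parameter,
$$\mathbb E\min L_{\theta+\eta\xi}+\epsilon\ \ge\ \mathbb EL_{\theta+\eta\xi}(\hat h)=\mathbb EL_{\theta+\eta\zeta}(\hat h)\ \ge\ \mathbb E\min L_{\theta+\eta\zeta}.$$
For arbitrary $\theta\in\mathbb R^A$, clipping to $[-\frac12,\frac12]^A$ therefore gives
$$\mathbb E\Phi(\theta+\eta\xi)\le\mathbb E\Phi(\theta+\eta\zeta)+\epsilon+2\mu\sum_x(|\theta_x|-\tfrac12)_+.\tag{4}$$
Note that the law of $\zeta$ does not depend on $\theta$.

*Many steps.* Take mutually independent copies $\xi^1,\dots,\xi^J$ of $\xi$ and $\zeta^1,\dots,\zeta^J$ of $\zeta$. As in Lindeberg's method, replace the terms of $\eta\sum_i\xi^i$ one at a time by $\eta\zeta^i$. Each time, apply (4) with $\theta$ the sum of the other terms.

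Each $\theta_x$ is a sum of fewer than $J$ independent centered variables in $[-\eta,\eta]$. By Hoeffding's inequality,
$$\mathbb E(|\theta_x|-\tfrac12)_+\le\int_{1/2}^\infty2e^{-r^2/(2s^2)}\,dr\le4s^2e^{-1/(8s^2)}\le\epsilon.$$
So each replacement costs at most $3\epsilon$, and
$$\mathbb E\Phi\Big(\eta\sum_i\xi^i\Big)\le\mathbb E\Phi\Big(\eta\sum_i\zeta^i\Big)+3\tau.$$

By (2) and $\mathbb E|\sum_i\xi^i_x|\ge\sqrt J/2$, the left side is at least $wvs/4-\tau=7\tau$. By (2), (3) and Cauchy–Schwarz, the expectation on the right is at most
$$\mu s\sum_x\sqrt{\mathbb E\zeta_x^2}\le ws\eta\sqrt{8n\mu}.$$
Hence $4\tau\le(32\tau/v)\,\eta\sqrt{8n\mu}$, that is, $n\ge v^2J/(512\mu s^2)$. Substituting $s$ and $J\ge\tau/(2\epsilon)$ finishes the proof. ∎

### A.2 A Covering Lemma

**Lemma 6.** Let $\mathcal H$ be a class on a set $S$ of size $D$. Let $|W|\ge2$ and $d_W(\mathcal H)\le t$, where $1\le t\le D$. There is $\Omega_W\subseteq W^S$ with $\ln|\Omega_W|\le kt\ln^2(eD/t)$ such that each $h\in\mathcal H$ differs at every point from some $\omega\in\Omega_W$.

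*Proof.* Given $h$, scan $S$ in a fixed order while maintaining a subclass $F\ni h$, initially $\mathcal H$. Let $N(F)$ count the sets of unscanned points that $F$ $W$-shatters. The empty set counts if $F\neq\emptyset$. Initially $N\le(eD/t)^t$, and always $N\ge1$.

At the next point $x$, put $F_z=\{f\in F:f(x)=z\}$, and let $N'$ be the count with $x$ removed. If some $F_z$ shatters $T$, then so does $F$. If all $F_z$ with $z\in W$ do, then $F$ also shatters $T\cup\{x\}$. Since $|W|\le2(|W|-1)$,
$$\sum_{z\in W}N'(F_z)\le(|W|-1)N(F).$$

Take the first $z\in W$ with $N'(F_z)\le(1-1/k)N(F)$. If $h(x)\ne z$, set $\omega(x)=z$. Otherwise mark $x$, replace $F$ by $F_z$, and let $\omega(x)$ be the first element of $W\setminus\{z\}$.

At most $r=kt\ln(eD/t)$ points are marked, and the marked set determines $\omega$. If $r\le D$, there are at most $(eD/r)^r$ possible marked sets, and otherwise at most $2^D\le e^r$. Both numbers are at most $(eD/t)^r$. ∎

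### A.3 Proof of Lemma 1

We use induction on $\rho(U)$. Restrict $\mathcal H$ to a $U$-shattered set $S$ of size $D\ge1$. Let $p$ be the tie fixed for $U$, with tied outputs $a,b$, and put $\gamma=\epsilon^{2^{-\rho(U)}}$.

*Case 1: no hypothesis outputs a breaker of $p$ on $S$.* This includes the case $\rho(U)=0$. Take the uniform distribution on $S$ with labels drawn from $p$. Every pattern in $\{a,b\}^S$ is optimal, so Lemma 5 with $\tau=\epsilon$ gives $m_{\mathcal H}(\epsilon)\ge cD/\epsilon^2$.

*Case 2: some breaker $z$ has $d_{U\cup\{z\}}>\gamma D$.* Since $\rho(U\cup\{z\})\le\rho(U)-1$, induction gives
$$m_{\mathcal H}(\epsilon)\ge\frac{c\,\gamma D}{\epsilon\gamma^2\ln^2(1/\epsilon)},$$
which is the required bound.

*Case 3: neither of the above.* Some breaker $z$ occurs at some point, and that point is $(U\cup\{z\})$-shattered. Hence $\gamma D\ge1$. For each breaker $z$, take $\Omega_{U\cup\{z\}}$ from Lemma 6 with $t=\gamma D$. Put
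$$\Lambda=k\gamma D\ln^2(e/\gamma)+\ln(4k)\le C\gamma D\ln^2(1/\epsilon).$$

Independently leave each point free with probability $1/2$, and otherwise pin it to a uniformly random member of $U$. For $\omega$ in one of the covers, let $T_\omega=\{x:\omega(x)\in U\}$. By (1) and a union bound, with probability at least $3/4$ every such $\omega$ satisfies
$$\#\{x:x\text{ is pinned to }\omega(x)\}\ge|T_\omega|/(4k)-\Lambda.\tag{5}$$
With probability at least $1/2$, the set $A$ of free points has size at least $D/2$. Fix an outcome with both properties.

Give each free point weight $1$ and label distribution $p$. Give each pinned point weight $4k^2q$. Normalizing defines $P_0$, under which $A$ has mass at least $1/(8k^2q)$.

Suppose $h$ disobeys $V$ pins. For a breaker $z$, choose $\omega\in\Omega_{U\cup\{z\}}$ that differs from $h$ everywhere. Then $h^{-1}(z)\subseteq T_\omega$, and $h$ disobeys every pin counted in (5). So $|h^{-1}(z)|\le4k(V+\Lambda)$. On free points only breakers improve on $\ell_p(a)$, so the weighted loss of $h$ is at least
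$$|A|\ell_p(a)-4k^2(V+\Lambda)+4k^2V=|A|\ell_p(a)-4k^2\Lambda.$$

Each pattern in $\{a,b\}^A$ extends to a hypothesis that obeys all pins, and its weighted loss is $|A|\ell_p(a)$. The total weight is at least $D$, so its excess risk is at most $\tau=C\gamma\ln^2(1/\epsilon)$. For $\epsilon\le\epsilon_0$, this $\tau$ meets the conditions of Lemma 5, which gives $m_{\mathcal H}(\epsilon)\ge cD/(\epsilon\gamma\ln^2(1/\epsilon))$. ∎

## Appendix B. Constructing Classes That Attain the Bound

### B.1 A Guarantee That Can Be Iterated

Let $G$ be a class on a finite set $X$. We allow $P$ to live on a larger input space, and we set all losses to $0$ outside $X$. Let $w$ be the mass of $X$. Given $n$ examples, let $\hat L$ be the empirical risk and $\nu=L-\hat L$. For a risk minimizer $h^*\in G$, put
$$\Xi=\max_{h\in G}\Big[\nu(h)-\nu(h^*)-\tfrac12\big(L(h)-L(h^*)\big)\Big].$$
Call $G$ *$(\alpha,\beta)$-tame* if $\mathbb E(\Xi-\alpha/n)_+^2\le\beta w/n$ for all $P$, $n$ and $h^*$.

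**Lemma 7.**

(a) Every class on $s$ points is $(0,qs)$-tame.

(b) Restricting the domain preserves $(\alpha,\beta)$-tameness.

(c) If $\beta\ge1$, a union of at most $k$ classes on $X$, each $(\alpha,\beta)$-tame, is $(\alpha,4k\beta)$-tame.

(d) On an $(\alpha,\beta)$-tame class, every ERM has expected excess risk at most $2\alpha/n+2\sqrt{\beta/n}$. With probability $1-\delta$, its excess risk is at most this quantity plus $2\sqrt{2\ln(1/\delta)/n}$.

*Proof.* (a) We have $\Xi\le\sum_{x\in X,\,y}|P(x,y)-\hat P(x,y)|$, where $\hat P$ is the empirical distribution. Apply Cauchy–Schwarz.

(b) Move all mass outside the smaller domain to a fresh input outside $X$.

(c) Let $h_i^*$ and $\Xi_i$ belong to the $i$th class. Then $\Xi\le\max_i(\Xi_i+|\nu(h_i^*)-\nu(h^*)|)$, and each $\nu(h_i^*)-\nu(h^*)$ has second moment at most $w/n$.

(d) The excess risk of an ERM $\hat h$ is at most $\nu(\hat h)-\nu(h^*)$, and hence at most $2\Xi$. Changing one example changes $\Xi$ by at most $2/n$, so McDiarmid's inequality gives the tail bound. ∎

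The next lemma expresses the benefit of breaking ties as a variance bound.

**Lemma 8.** Suppose $Z'\subseteq\mathcal Z\setminus U$ contains a breaker of every tie for $U$. Let $G\subseteq\mathcal Z^s$ contain $(U\cup\{z\})^s$ for every $z\in Z'$, and write $R(g)=L(g)-\min_GL$. There is $\kappa$, depending only on $\ell$, such that for all $P$ and all $g,g'\in U^s$,
$$P(\text{the losses of }g\text{ and }g'\text{ differ})\le\kappa\big(R(g)+R(g')\big).\tag{6}$$

*Proof.* For $a\in U$, let $r_p(a)=\ell_p(a)-\min_{U\cup Z'}\ell_p$. If $a,b\in U$ and $r_p(a)+r_p(b)=0$, then $v_p(a,b)=0$. Otherwise $p$ would be a tie with no breaker in $Z'$.

The simplex of label distributions is covered by finitely many polytopes, on each of which a fixed output minimizes $\ell_p$ over $U\cup Z'$. On each polytope, $v_p(a,b)$ and $r_p(a)+r_p(b)$ are nonnegative and linear in $p$. Comparing them at the vertices gives $v_p(a,b)\le C(r_p(a)+r_p(b))$ for all $p$.

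Let $p(x)$ be the label distribution at $x$. Partition the inputs into at most $k$ parts according to a minimizer $z\in U\cup Z'$ of $\ell_{p(x)}$. Changing $g$ to $z$ on one part gives a member of $G$, so it lowers the risk by at most $R(g)$. Thus $\sum_xP(x)\,r_{p(x)}(g(x))\le kR(g)$. The same holds for $g'$, and (6) follows. ∎

### B.2 The Random Code Construction

**Lemma 9.** Let $U^s\subseteq G\subseteq\mathcal Z^s$, where $G$ is $(\alpha,\beta)$-tame and satisfies (6). Let $1\le t\le N$ be integers and $d=Ns$. There is a class $U^d\subseteq\mathcal H\subseteq\mathcal Z^d$ that is $(\alpha',\beta')$-tame, with
$$\alpha'=t\alpha+C\,\frac{dN}t,\qquad\beta'=C\Big(t\beta+\frac dt+t\ln\frac{eN}t\Big).$$

*Proof.* **The codes.** Call $V\subseteq U^d$ a *halfspace* if $V=\{g:\sum_x\psi_x(g(x))\le r\}$ for some real functions $\psi_x$ and some real $r$. These sets are traces of halfspaces of $\mathbb R^{kd}$. By Sauer's lemma, there are at most $(k^d+1)^{kd+1}$ of them.

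Put $\lambda=(d\ln k)/t$. Let $\mathcal C_0=U^d$, and let $\mathcal C_j=\emptyset$ for $j>t$. For $1\le j\le t$, include each word of $U^d$ in $\mathcal C_j$ independently with probability $e^{-\lambda j}$. Take $K=Cd^2$. By (1) and a union bound, we can fix the codes so that, for all halfspaces $V$ and all $j\ge0$,
$$|V\cap\mathcal C_j|\le2e^{-\lambda j}|V|+K,\qquad\qquad V\cap\mathcal C_j=\emptyset\implies e^{-\lambda j}|V|\le K.$$
The cases $j=0$ and $j>t$ hold automatically. Consequently, for every integer $\Delta\ge0$,
$$V\cap\mathcal C_{j+\Delta}=\emptyset\implies|V\cap\mathcal C_j|\le3Ke^{\lambda\Delta}.\tag{7}$$

**The class.** Split the inputs into $N$ blocks of size $s$. To form a member of $\mathcal H$, choose $j\le t$, a word $g\in\mathcal C_j$, and a set $I$ of at most $j$ blocks. Then overwrite each block in $I$ by any member of $G$. The choice $j=0$ gives $U^d\subseteq\mathcal H$.

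Fix $P$, $n$ and a minimizer $h^*\in\mathcal H$. We always have $\Xi\le w+\hat w$, where $\hat w$ is the empirical mass of the domain. If $nw\le1$, this gives $\mathbb E\Xi^2\le5w/n$. So assume $nw>1$.

Let $f_i$ be a risk minimizer of $G$ on block $i$. Let $R_i(h)\ge0$ be the risk of $h$ on that block minus the risk of $f_i$. Put $R=\sum_iR_i$ and $u=R(h^*)$, so that $L(h)-L(h^*)=R(h)-u$. Write $g^I$ for $g$ with each block $i\in I$ overwritten by $f_i$.

For each pair $(j,I)$ with $|I|\le j$ and $\mathcal C_j\ne\emptyset$, order $\mathcal C_j$ by increasing $R(g^I)$. Let $h_{j,I}$ be $g^I$ for the first word $g$. None of these objects depends on the sample. If $h$ is formed from $(j,g,I)$, then
$$\nu(h)-\nu(h^*)=[\nu(h)-\nu(g^I)]+[\nu(g^I)-\nu(h_{j,I})]+[\nu(h_{j,I})-\nu(h^*)].\tag{8}$$
Put $r=R(g^I)$. Since $g^I\in\mathcal H$, we have $r\ge u$.

**The first bracket.** Let $\Xi_i$ be the variable $\Xi$ for $G$ on block $i$, and let $W_i=(\Xi_i-\alpha/n)_+$. Summing over $i\in I$ bounds the first bracket by
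$$\tfrac12(R(h)-r)+\frac{t\alpha}n+\Big(t\sum_{i=1}^NW_i^2\Big)^{1/2}.\tag{9}$$
The masses of the blocks sum to $w$, so the last term has second moment at most $t\beta w/n$.

**Few words are nearly optimal.** Let $\iota$ be the position of $g$ in the order for $(j,I)$. Let $v$ be the probability that the losses of $g^I$ and $h_{j,I}$ differ. Applying (6) on each block outside $I$ gives $v\le\min\{w,2\kappa r\}$. We claim that
$$v\ln\iota\le w\big(\ln(3K)+\lambda\big)+2\kappa\lambda N(r-u).\tag{10}$$

This is clear if $r=0$. Otherwise put $\Delta=\lfloor N(r-u)/r\rfloor+1$, and consider the halfspace $V=\{\tilde g\in U^d:R(\tilde g^I)\le r\}$. We show that $V$ misses $\mathcal C_{j+\Delta}$.

If $\Delta>N$, that code is empty. Otherwise suppose $\tilde g\in V\cap\mathcal C_{j+\Delta}$. In $\tilde g^I$, overwrite by $f_i$ the $\Delta$ blocks with the largest $R_i$. The result lies in $\mathcal H$ and has $R\le r(1-\Delta/N)<u$, a contradiction.

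Now (7) gives $\ln\iota\le\ln(3K)+\lambda+\lambda N(r-u)/r$, which proves (10).

**The last two brackets.** We use Bernstein's inequality in the following form. Suppose a variable lies in $[-1,1]$ and is nonzero with probability $v$. Except with probability $e^{-y}$, its mean exceeds its empirical mean by at most $\sqrt{2vy/n}+y/n$.

There are at most $\Pi=(t+1)(eN/t)^t$ pairs $(j,I)$. For $x\ge0$, use $y=x+2\ln\iota+\ln(4\Pi)$ on the second bracket and $y=x+\ln(4\Pi)$ on the third. Summed over all choices, the failure probability is at most $e^{-x}$.

Put $b=d/t+t\ln(eN/t)$, so that $b\ge\sqrt d$. We have
$$\lambda+\ln(3K)+\ln(4\Pi)\le Cb,\qquad\ln\iota+\ln(4\Pi)\le C\lambda N,$$
$$\sqrt{8\kappa\lambda N(r-u)/n}\le\tfrac12(r-u)+4\kappa\lambda N/n.$$
Combine these with (10). With probability at least $1-e^{-x}$, simultaneously for all $(j,g,I)$, the last two brackets of (8) sum to at most
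$$\tfrac12(r-u)+\frac{C\lambda N}n+C\sqrt{\frac{w(b+x)}n}+\frac{2x}n.$$

Since $1/n\le\sqrt{w/n}$, integrating this tail shows that the largest positive excess over the first two terms has second moment at most $Cbw/n$. Adding (9) makes the total offset $\frac12(R(h)-u)$ and proves the lemma. ∎

### B.3 Proofs of Lemmas 2 and 3

A class on $d$ points that contains $U^d$, with $|U|\ge2$, has $GNdim=d$.

*Proof of Lemma 2.* We prove the following by induction on $i$. If $\rho(U)\ge i$, $d\ge\epsilon^{-(2i+1)}$ and $\gamma=\epsilon^{2^{-i}}$, then some class $U^d\subseteq\mathcal H\subseteq\mathcal Z^d$ is $(Cd/\gamma,\ Cd\epsilon/\gamma)$-tame. For $i=0$, this follows from Lemma 7(a).

For $i\ge1$, the set $Z'=\{z\notin U:\rho(U\cup\{z\})\ge i-1\}$ contains a breaker of every tie for $U$. Put
$$t=\lceil1/\epsilon\rceil,\qquad N=\lceil t/\gamma\rceil,\qquad s=\lceil d/N\rceil.$$
Then $N\le3\epsilon^{-3/2}\le\epsilon^{-2}$. Hence $s\ge\epsilon^{-(2i-1)}\ge1/\epsilon$ and $Ns\le2d$.

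For each $z\in Z'$, induction gives a class on $s$ points that contains $(U\cup\{z\})^s$. By Lemma 7(c), the union $G$ of these classes is $(Cs/\gamma^2,\ Cs\epsilon/\gamma^2)$-tame. By Lemma 8, it satisfies (6).

Apply Lemma 9, and restrict the resulting class to $d$ points. Since
$$ts\le2\gamma d,\qquad N/t\le2/\gamma,\qquad t\ln(eN/t)\le N\le2d\epsilon,$$
we obtain $\alpha'\le Cd/\gamma$ and $\beta'\le Cd\epsilon/\gamma$. This completes the induction. There are fewer than $k$ steps, so the constants depend only on $\ell$.

Finally, take a pair $U$ of depth $i=\rho(\ell)$ and apply Lemma 7(d). ∎

*Proof of Lemma 3.* Take a pair $U$ with $\rho(U)\ge1$. Let $s=1$, $G=\mathcal Z$, $Z'=\mathcal Z\setminus U$ and $N=d$. Apply Lemmas 7(a), 8, 9 and 7(d), in that order. ∎

## Appendix C. The Square Root Is Necessary at Depth One

We prove Lemma 4 by finding a cube of *exactly* optimal hypotheses on about $\sqrt d$ inputs that carry substantial mass.

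Restrict $\mathcal H$ to a Natarajan-shattered set $[d]$, so that $|\mathcal H|\ge2^d$. Put $\Lambda=c_0\sqrt d/\ln d$, where the small constant $c_0$ is chosen in Step 2. Let $\mathcal W=\{W:\rho(W)=0\}$ and $t=\Lambda/(k2^k\ln^2(ed))$. For large $d$ we have $t\ge1$.

If $d_W(\mathcal H)>t$ for some $W\in\mathcal W$, then the depth-zero case of Lemma 1 finishes the proof. Otherwise apply Lemma 6 to every $W\in\mathcal W$. Each choice of one $\omega_W$ from every cover defines a *menu*
$$\omega(x)=\mathcal Z\setminus\{\omega_W(x):W\in\mathcal W\}.$$
There are at most $e^\Lambda$ menus. No set $\omega(x)$ contains a member of $\mathcal W$. Every $h\in\mathcal H$ has a menu with $h(x)\in\omega(x)$ for all $x$.

**Step 1: a score for hypotheses.** Identify a pin with a pair $(x,z)$. A menu *misses* it if $z\notin\omega(x)$. For a finite multiset $Q$ of pins, give each menu weight $e^{-j}$, where $j$ is the number of pins of $Q$ that it misses. Let $\Sigma(Q)$ be the total weight, and put
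$$\psi(Q)=-\ln\Sigma(Q)-|Q|/(4k).$$
Let $\Gamma_Q(x)$ be the set of $z$ such that the menus missing $(x,z)$ carry less than a $1/k$ fraction of the weight. We have four facts.

(i) By a union bound, $\Gamma_Q(x)$ lies inside some $\omega(x)$. So it contains no member of $\mathcal W$.

(ii) Adding a pin $(x,z)$ with $z\notin\Gamma_Q(x)$ raises $\psi$ by at least $(1-1/e)/k-1/(4k)\ge1/(4k)$.

(iii) Deleting a pin lowers $\psi$ by at most $1$.

(iv) If some hypothesis obeys $Q$, then $\Sigma(Q)\ge1$, so $\psi(Q)\le-|Q|/(4k)$. Also $\psi(\emptyset)\ge-\Lambda$.

For each $h$, choose $Q_h$ maximizing $\psi$ among the multisets that $h$ obeys, and write $\psi(h)=\psi(Q_h)$. By (ii) and (iv),
$$\psi(h)\in[-\Lambda,0],\qquad|Q_h|\le4k\Lambda,\qquad h(x)\in\Gamma_{Q_h}(x)\text{ for all }x.$$
There are at most $B=(k^2d+1)^{4k\Lambda}$ possible multisets $Q_h$, and $\ln B\le8kc_0\sqrt d$ for large $d$.

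Put $\lambda=d/(4\Lambda)$. Choose $Q$ maximizing $e^{\lambda\psi(Q)}|\{h:Q_h=Q\}|$, and let $F=\{h:Q_h=Q\}$. Then $|F|\ge2^de^{-d/4}/B\ge B$ for large $d$. For all $y\ge0$, maximality also gives
$$|\{h:\psi(h)\ge\psi(Q)+y\}|\le Be^{-\lambda y}|F|.\tag{11}$$

**Step 2: a large subclass far from higher scores.** A *prefix* is an element of $\mathcal Z^{[j]}$ with $0\le j\le d$. Call it *heavy* if at least $B$ members of $F$ extend it. The empty prefix is heavy, and no prefix of length $d$ is. So every member of $F$ extends a non-heavy prefix obtained by appending one output to a heavy prefix. Hence there are at least $|F|/(kB)$ heavy prefixes.

Call a prefix *exposed* if, for some integer $i\ge1$, it disagrees in at most $i\Lambda$ places with some $h\in\mathcal H$ satisfying
$$\psi(h)\ge\psi(Q)+\frac{i}{128k\ln d}.$$
Each $h$ is within distance $i\Lambda$ of at most $(d+1)B^i$ prefixes. By (11), the number of exposed prefixes is at most
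$$(d+1)B|F|\sum_{i\ge1}\Big(B\,e^{-\sqrt d/(512kc_0)}\Big)^i.$$
For $c_0$ small enough in terms of $k$, and $d$ large, this is less than $|F|/(kB)$. Fix a heavy prefix $\pi$ that is not exposed.

Natarajan's lemma says that a class on $d$ points with $k$ outputs and Natarajan dimension $r$ has size at most $(k^2d)^r$ (Shalev-Shwartz and Ben-David, 2014, Lemma 29.4). So, for some pair $a,b$, the members of $F$ extending $\pi$ $\{a,b\}$-shatter a set $S'$ of size $\lceil\Lambda/k\rceil$. This set avoids the inputs appearing in $\pi$ and in $Q$. Moreover, $\{a,b\}\subseteq\Gamma_Q(x)$ for all $x\in S'$.

Let $p$ be the tie fixed for $\{a,b\}$. Since $\rho(\ell)\le1$, each of its breakers $z$ has $\{a,b,z\}\in\mathcal W$.

**Step 3: the distribution.** Independently leave each point of $S'$ free with probability $1/2$, and otherwise pin it to $a$ or $b$ with equal probability. For a multiset $Q'$, let
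$$T(Q')=\{x\in S':\{a,b\}\not\subseteq\Gamma_{Q'}(x)\}.$$
At most $(2kd)^r$ multisets $Q'$ arise from $Q$ by $r$ insertions and deletions. By (1), except with probability $\sum_{r\ge1}5^{-r}=1/4$, all of them satisfy
$$\#\{x\in S':x\text{ is pinned to an output outside }\Gamma_{Q'}(x)\}\ge|T(Q')|/8-r\ln(10kd).\tag{12}$$
For $r=0$ this holds because $T(Q)=\emptyset$. Fix an outcome in which (12) holds for all $r$ and $Q'$, and the free set $A$ has size at least $|S'|/2$.

Let $P_0$ be the normalized mixture with the following weights:

- weight $1$ on each free point, with label distribution $p$;
- weight $256kq\ln d$ on each pin of $Q$ (with multiplicity) and each new pin in $S'$, which we call the *strong* pins;
- weight $q/\Lambda$ on each pin $(x,\pi(x))$.

The total weight is at most $C\Lambda\ln^2d$. So $A$ has mass $w\ge c/\ln^2d$.

**Step 4: the cube is optimal.** Every pattern in $\{a,b\}^A$ extends to a member of $F$ that obeys all pins. Its weighted loss is $|A|\ell_p(a)$.

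Suppose some $h\in\mathcal H$ does strictly better. Then $h$ outputs breakers at $i\ge1$ points of $A$, and gains at most $i$ there. So it disobeys $V\le i/(256k\ln d)$ strong pins, and it disagrees with $\pi$ in at most $i\Lambda$ places.

Delete from $Q$ the pins that $h$ disobeys. Then, as long as some $h(x)$ lies outside the current set $\Gamma(x)$, add the pin $(x,h(x))$. By (ii) and (iv), this stops after finitely many additions, say $j$. The final multiset $Q'$ has $h(x)\in\Gamma_{Q'}(x)$ for all $x$.

By (i), the $i$ breaker points lie in $T(Q')$. Also, $h$ disobeys every pin counted in (12). Therefore
$$V\ge i/8-(V+j)\ln(10kd),$$
and so $V+j\ge i/(16\ln d)$ once $d\ge30k$. By (ii) and (iii),
$$\psi(h)\ \ge\ \psi(Q)-V+\frac j{4k}\ \ge\ \psi(Q)+\frac i{64k\ln d}-2V\ \ge\ \psi(Q)+\frac i{128k\ln d}.$$
This makes $\pi$ exposed, a contradiction.

Every pattern in $\{a,b\}^A$ therefore extends to an optimal hypothesis. Since $\epsilon\le1/d$ and $w\ge c/\ln^2d$, Lemma 5 applies with $\tau=\epsilon$ for large $d$. It gives
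$$m_{\mathcal H}(\epsilon)\ge\frac{c\,w|A|}{\epsilon^2}\ge\frac{c\sqrt d}{\epsilon^2\ln^3d}.\qquad∎$$
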